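# A SHORT PROOF OF THE ORACLE INEQUALITY FOR FIRST-FAILURE WARNING VIA THRESHOLD SHIFTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A monitor for multi-round language generation should warn before the first failure while interrupting as few conversations as possible. Anonymous (2026) builds such a monitor from a logistic hazard model and a conformally calibrated threshold, and proves an oracle inequality for its warning burden through eleven lemmas. We prove the same theorem with one short estimation lemma and a comparison at two grid points. The argument absorbs the error of the fitted score into a shift of the threshold, so it needs no intermediate oracle and no uniform bound on the calibration risk. Its only tail bounds are Markov's inequality and Hoeffding's inequality for a Bernoulli average. The conclusion is slightly stronger than the original: the logarithm of the grid size disappears, and the smallness conditions on the error terms are not needed.

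## 1 INTRODUCTION

When a language model produces a long conversation or reasoning chain, one mistake can corrupt everything that follows. Anonymous (2026), which we call the *source paper*, therefore scores each step by its estimated hazard of being the first failure, and warns when the score exceeds a calibrated threshold. Its main result is an oracle inequality (Theorem B.1, stated informally as Theorem 4.2). The calibrated rule nearly meets its missed-warning target. It also warns no more often than the best rule that meets the target, up to an approximation gap and vanishing errors.

The original proof passes through several optimization problems. It compares the calibrated threshold with a grid oracle for the fitted score, that oracle with a grid oracle for the population score, and the latter with a continuous oracle. Along the way, it tightens the risk level, verifies that the feasible sets remain nonempty, and controls three errors uniformly over the grid. Yet the rule simply selects the largest feasible threshold, so any one feasible threshold already bounds its burden. This suggests the following question:

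> *Research Question: Can the full oracle inequality be proved by exhibiting a single feasible threshold?*

It can. Start at the oracle threshold of the population score. Move left far enough to cover the calibration noise and the score error, and round down to the grid. The resulting point is feasible with high probability, which gives the burden bound. A second grid point, infeasible with high probability, gives the risk bound.

**Contributions.** **First**, we replace the perturbation, calibration, and oracle-transfer steps of the source paper (Lemmas 6–12 and the proof that assembles them) with this two-point comparison. **Second**, we replace its analysis of training (Lemmas 5 and 13–15) with one lemma, whose main inequality holds for every sample and requires no strong-convexity event. **Third**, we obtain the calibration rate $n_{\rm cal}^{-1/2}$ in place of $\sqrt{\log|\Gamma|/n_{\rm cal}}$, using the margin condition only on one side of one threshold. No result of the source paper is used in the proof.

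## 2 Related Works

We know of no proof of this theorem other than the original. Our ingredients come from three lines of work, and the contribution is the short route through them.

**Calibration of monotone risks.** The threshold rule is conformal risk control (Angelopoulos et al., 2024). That monotonicity lets pointwise concentration replace uniform convergence is the principle behind Theorem 1 of Bates et al. (2021); see also Vovk (2012) and Hultberg et al. (2026). Our risk bound is this known argument on a grid. Resende et al. (2026, proof of Theorem E.3) also enclose a calibrated parameter between two grid points, with no dependence on the grid size. They first derive a uniform bound from the Dvoretzky–Kiefer–Wolfowitz and McDiarmid inequalities, a step we do not need. For non-monotone losses, Aldirawi et al. (2026) show that the logarithm of the grid size cannot be removed from the excess risk of this selection rule.

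**Efficiency of thresholded scores.** The margin and lower-slope assumptions correspond to the margin and detection conditions of plug-in Neyman–Pearson classification (Tong, 2013; Zhao et al., 2016), where the population score is a likelihood ratio. In conformal regression, Lei et al. (2018) and Zhai et al. (2026) bound efficiency through the sup-norm error of a fitted predictor. Our threshold shift is a form of the familiar fact behind such bounds: a uniform perturbation moves a quantile by at most the size of the perturbation. Yao et al. (2026) combine training and calibration errors through several intermediate quantiles. These results concern other objectives and do not cover the fitted hazard model or the threshold grid.

**Penalized likelihood estimation.** Like Lemma 15 of the source paper, our estimation lemma starts from the standard basic inequality for a penalized minimizer (Bühlmann & van de Geer, 2011). We then replace the empirical Gram matrix by its mean and pay for the difference with the radius of the parameter set, in the spirit of Greenshtein & Ritov (2004).

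## 3 Methodology

We recall the procedure of the source paper, dropping the subscript $H$ from its scores and thresholds.

**Problem Formulation.** Conversation $i$ is observed until turn $Y_i$, its first failure or its end, and $\Delta_i\in\{0,1\}$ records whether it failed. Its at-risk turns are $\mathcal J_i=\{1,\dots,Y_i\}$, with labels $Z_{i,t}=\mathbf 1\{t=Y_i,\Delta_i=1\}$. A score $S$ triggers a warning when $S(i,t)>\eta$. Writing $V_{S,i}=\max_{t\in\mathcal J_i}S(i,t)$, the missed-warning risk and the warning burden are

$$R_S(\eta)=\mathbb P(\Delta_i=1,\ V_{S,i}\le\eta),\qquad W_S(\eta)=\mathbb P(V_{S,i}>\eta).$$

Both probabilities refer to a fresh conversation, with $S$ and $\eta$ held fixed. The risk is nondecreasing in $\eta$, and the burden is nonincreasing. Reasoning chains are treated in Remark 2.

**Hazard Scoring.** The design vector $D_{i,t}(\phi)\in\mathbb R^{p_H}$ has fixed dimension. It contains an intercept, a turn basis, the semantic entropy $\widehat U_{i,t}$, the historical instability $H_{i,t}(\phi)$, and covariates $B_{i,t}$. The kernel parameter $\phi$ ranges over a fixed finite set $\mathcal P$. From $n_{\rm tr}$ fitting conversations, compute

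$$\widehat\ell_\phi(\theta)=\frac1{n_{\rm tr}}\sum_{i}\sum_{t\in\mathcal J_i}\Big\{\log\big(1+e^{\theta^\top D_{i,t}(\phi)}\big)-Z_{i,t}\,\theta^\top D_{i,t}(\phi)\Big\},\qquad \widehat\theta(\phi)\in\arg\min_{\theta\in\Theta}\big\{\widehat\ell_\phi(\theta)+\lambda_n\omega(\theta)\big\}.$$

Let $\widehat\phi$ maximize a validation criterion $\widehat Q_n$ computed within the training data. Let $\phi^*$ maximize its population version $Q$, and let $\theta^*$ minimize $\mathbb E\,\widehat\ell_{\phi^*}$ over $\Theta$. With $\sigma(z)=1/(1+e^{-z})$, the fitted score and its population target are

$$\widehat S(i,t)=\sigma\big(\widehat\theta(\widehat\phi)^\top D_{i,t}(\widehat\phi)\big),\qquad S^\dagger(i,t)=\sigma\big(\theta^{*\top}D_{i,t}(\phi^*)\big).$$

The logistic model may be misspecified.

**Calibrated Warning Thresholds.** Fix $0<\alpha<\mathbb P(\Delta_i=1)$ and a finite grid $\Gamma$ containing a negative point. Given $n_{\rm cal}\ge\lceil(1-\alpha)/\alpha\rceil$ calibration conversations, put $\kappa_n=(1-\alpha)/n_{\rm cal}$, $\alpha_n=\alpha-\kappa_n\ge0$, and

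$$\widehat R(\eta)=\frac1{n_{\rm cal}}\sum_{i\in\mathcal I_{\rm cal}}\Delta_i\mathbf 1\{V_{\widehat S,i}\le\eta\},\qquad \widehat\eta=\max\{\eta\in\Gamma:\widehat R(\eta)\le\alpha_n\}.$$

The maximum exists because $\widehat R$ vanishes at negative thresholds.

## 4 Theoretical Results

Let $W_H^*(\alpha)$ be the infimum of $W_S(\eta)$ subject to $R_S(\eta)\le\alpha$, taken over all thresholds and all scores that are functions of $(t,\widehat U_{i,t},B_{i,t},H_{i,t})$. The approximation gap of the hazard model is

$$b_H(\alpha)=\inf\{W_{S^\dagger}(\eta):R_{S^\dagger}(\eta)\le\alpha\}-W_H^*(\alpha).$$

**Theorem 4.1 (Informal oracle inequality).** Under the regularity assumptions of the source paper,

$$R_{\widehat S}(\widehat\eta)\le\alpha-\kappa_n+O_{\mathbb P}\big(n_{\rm cal}^{-1/2}\big),\qquad W_{\widehat S}(\widehat\eta)\le W_H^*(\alpha)+b_H(\alpha)+O_{\mathbb P}\big(n_{\rm tr}^{-1/2}+n_{\rm cal}^{-1/2}+h_\Gamma\big),$$

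where $h_\Gamma$ is the mesh of the grid just below the oracle threshold.

Appendix A gives the formal statement and the complete proof. Remark 1 there checks that it contains the original theorem.

## 5 Discussion

The burden bound needs only a lower bound on the calibrated threshold, and the risk bound needs only an upper bound. Each follows from the calibration losses at one grid point, chosen before the calibration data are seen. This is why the intermediate oracles can be dropped, and why refining the grid does not worsen the bound. The scope of the result is otherwise that of the source paper. The dimension is fixed, the constants depend on the worst-case logistic curvature, the accuracy of the validation criterion is a hypothesis, and the gap $b_H(\alpha)$ need not be small.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

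## REFERENCES

Tareq Aldirawi, Yun Li, and Wenge Guo. Conformal risk control under non-monotone losses: Theory and finite-sample guarantees. arXiv:2604.01502, 2026.

Anastasios N. Angelopoulos, Stephen Bates, Adam Fisch, Lihua Lei, and Tal Schuster. Conformal risk control. In *International Conference on Learning Representations*, 2024.

Anonymous. Early warning for first failure in multi-round LLM generation via survival analysis. Under review at ICLR 2027, 2026.

Stephen Bates, Anastasios Angelopoulos, Lihua Lei, Jitendra Malik, and Michael I. Jordan. Distribution-free, risk-controlling prediction sets. *Journal of the ACM*, 68(6), 2021. arXiv:2101.02703.

Peter Bühlmann and Sara van de Geer. *Statistics for High-Dimensional Data*. Springer, 2011.

Eitan Greenshtein and Ya'acov Ritov. Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. *Bernoulli*, 10(6):971–988, 2004.

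Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Bror Hultberg, Dave Zachariah, and Antônio H. Ribeiro. Anytime-valid conformal risk control. arXiv:2602.04364, 2026.

Jing Lei, Max G'Sell, Alessandro Rinaldo, Ryan J. Tibshirani, and Larry Wasserman. Distribution-free predictive inference for regression. *Journal of the American Statistical Association*, 113(523):1094–1111, 2018.

Bruno Marcondes e Resende, Helton Graziadei, Thiago Rodrigo Ramos, and Rafael Izbicki. ReCIRC: Rectified conformal risk control. arXiv:2609.38112, 2026.

Xin Tong. A plug-in approach to Neyman–Pearson classification. *Journal of Machine Learning Research*, 14:3011–3040, 2013.

Vladimir Vovk. Conditional validity of inductive conformal predictors. In *Asian Conference on Machine Learning*, 2012.

Yunzhen Yao, Lie He, and Michael Gastpar. Non-asymptotic analysis of efficiency in conformalized regression. In *International Conference on Learning Representations*, 2026. arXiv:2510.07093.

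Percy S. Zhai, Maggie Cheng, and Wei Biao Wu. Valid and efficient split conformal regression for time series. arXiv:2609.33866, 2026.

Anqi Zhao, Yang Feng, Lie Wang, and Xin Tong. Neyman–Pearson classification under high-dimensional settings. *Journal of Machine Learning Research*, 17, 2016. arXiv:1508.03106.

## APPENDIX

## A THEORETICAL DETAILS

The conditions below are the parts we use of the source paper's Assumptions 2–6 and of its calibration sampling model. As there, all probabilities are conditional on the upstream feature pipeline. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.

**Assumption 1 (Sampling and bounded design).** The fitting units are i.i.d. The calibration units are i.i.d. from the same population and independent of all training data. Every unit satisfies $|\mathcal J_i|\le N$ and $\|D_{i,t}(\phi)\|\le M_D$.

The source paper bounds the turn basis, the covariates, and the number $K$ of diagnostic responses. This gives a finite $M_D$, since $H_{i,t}$ is zero or an average of numbers in $[0,1]$, and $\widehat U_{i,t}$ is an entropy in $[0,\log K]$ plus a correction in $[0,1/2]$.

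**Assumption 2 (Hazard regularity).** The set $\Theta$ is compact and convex, lies in $\{\|\theta\|\le M_\theta\}$, and contains $\theta^*$ in its interior. The penalty $\omega$ is $L_\omega$-Lipschitz, and $0\le\lambda_n=O(n_{\rm tr}^{-1/2})$. For some $c_D>0$,

$$\Sigma=\mathbb E\sum_{t\in\mathcal J_i}D_{i,t}(\phi^*)D_{i,t}(\phi^*)^\top\succeq c_DI.$$

**Assumption 3 (Kernel separation).** There is $\Delta_{\mathcal P}>0$ with $Q(\phi^*)-Q(\phi)\ge\Delta_{\mathcal P}$ for all $\phi\ne\phi^*$, and $\max_{\mathcal P}|\widehat Q_n-Q|=O_{\mathbb P}(n_{\rm tr}^{-1/2})$.

**Assumption 4 (Margin and threshold regularity).** The score $S^\dagger$ has an oracle threshold $\eta^\dagger$, meaning that $R_{S^\dagger}(\eta^\dagger)=\alpha$ and $W_{S^\dagger}(\eta^\dagger)=W_H^*(\alpha)+b_H(\alpha)$. For positive constants $C_m,c_R,r_0$:

1. *Margin.* $\mathbb P(\eta^\dagger-v<V_{S^\dagger,i}\le\eta^\dagger)\le C_mv$ for all $v\ge0$.
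2. *Slope.* $R_{S^\dagger}(\eta^\dagger-v)\le\alpha-c_Rv$ for $0\le v\le r_0$.
3. *Mesh.* $\Gamma$ meets $[\eta-h_\Gamma,\eta]$ for every $\eta\in[\eta^\dagger-r_0,\eta^\dagger]$.

We measure the training error by

$$\varepsilon=\frac{M_D}{4}\,\|\widehat\theta(\phi^*)-\theta^*\|+\mathbf 1\{\widehat\phi\ne\phi^*\}.$$

**Theorem A.1 (Oracle inequality).** Let Assumptions 1–4 hold. For $\delta\in(0,1)$, set

$$s=\sqrt{\frac{\log(2/\delta)}{2n_{\rm cal}}},\qquad d=2\varepsilon+\frac{\kappa_n+s}{c_R}+h_\Gamma,\qquad C=\max\{C_m,1/r_0\}.$$

With probability at least $1-\delta$, conditionally on the training data and hence also unconditionally,

$$R_{\widehat S}(\widehat\eta)\le\alpha-\kappa_n+s,\qquad W_{\widehat S}(\widehat\eta)\le W_H^*(\alpha)+b_H(\alpha)+Cd. \tag{1}$$

Moreover, $\varepsilon=O_{\mathbb P}(n_{\rm tr}^{-1/2})$.

**Remark 1 (The original statement).** Theorem B.1 of the source paper is (1) with $s$ replaced by $\varepsilon_{\rm cal}=\sqrt{\log(2|\Gamma|/\delta)/(2n_{\rm cal})}$ and with $Cd$ replaced by

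$$O_{\mathbb P}\left(\sqrt{\frac{p_H}{n_{\rm tr}}}+e_K+\sqrt{\frac{\log|\Gamma|}{n_{\rm cal}}}+\frac1{n_{\rm cal}}+h_\Gamma\right),$$

where its generated-feature error $e_K$ is zero and the third term is the order of $\varepsilon_{\rm cal}$. It follows from Theorem A.1 because $s\le\varepsilon_{\rm cal}$, $p_H\ge1$, and $\kappa_n\le1/n_{\rm cal}$. The additional feasibility and smallness conditions that it inherits from its Lemmas 11 and 12 are not needed.

### A.1 Proof of the oracle inequality

We use Hoeffding's inequality (Hoeffding, 1963, Theorem 1): if $\bar X$ is the average of $m$ i.i.d. Bernoulli variables with mean $\mu$, then each of the events $\bar X\ge\mu+s$ and $\bar X\le\mu-s$ has probability at most $e^{-2ms^2}$. For $m=n_{\rm cal}$ and our choice of $s$, this bound equals $\delta/2$.

**Proof of Theorem A.1**

*Proof.* The rate for $\varepsilon$ is Lemma 1 below. Condition on the training data, so that $\widehat S$ and $\varepsilon$ are fixed and each $\widehat R(\eta)$ is a Bernoulli average with mean $R_{\widehat S}(\eta)$. Since $\sigma$ is $\frac14$-Lipschitz with values in $(0,1)$, we have $|\widehat S-S^\dagger|\le\varepsilon$ at every at-risk state. Taking maxima over turns gives $|V_{\widehat S,i}-V_{S^\dagger,i}|\le\varepsilon$, and so, for every $\eta$,

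$$R_{\widehat S}(\eta)\le R_{S^\dagger}(\eta+\varepsilon),\qquad W_{\widehat S}(\eta)\le W_{S^\dagger}(\eta-\varepsilon). \tag{2}$$

*Risk.* Let $\gamma_+$ be the smallest grid point with $R_{\widehat S}(\gamma_+)>\alpha_n+s$. If there is none, the risk bound is automatic. Otherwise, with probability at least $1-\delta/2$, we have $\widehat R(\gamma_+)>\alpha_n$. Since $\widehat R$ is nondecreasing, this forces $\widehat\eta<\gamma_+$, and the minimality of $\gamma_+$ gives $R_{\widehat S}(\widehat\eta)\le\alpha_n+s$.

*Burden.* If $d>r_0$, then $Cd>1$ and the burden bound is automatic. Otherwise put $x=\eta^\dagger-(\kappa_n+s)/c_R$, and use the mesh condition to choose a grid point $\gamma_-\in[x-\varepsilon-h_\Gamma,\ x-\varepsilon]$. By (2) and the slope condition,

$$R_{\widehat S}(\gamma_-)\le R_{S^\dagger}(x)\le\alpha_n-s.$$

Hence, with probability at least $1-\delta/2$, we have $\widehat R(\gamma_-)\le\alpha_n$. Then $\widehat\eta\ge\gamma_-$, so $\widehat\eta-\varepsilon\ge\eta^\dagger-d$. By (2) and the margin condition,

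$$W_{\widehat S}(\widehat\eta)\le W_{S^\dagger}(\eta^\dagger-d)\le W_{S^\dagger}(\eta^\dagger)+C_md\le W_H^*(\alpha)+b_H(\alpha)+Cd.$$

The two exceptional events have total probability at most $\delta$. □

### A.2 Technical Lemma and Proof

**Lemma 1 (Training error).** Under Assumptions 1–3, $\varepsilon=O_{\mathbb P}(n_{\rm tr}^{-1/2})$.

*Proof.* If $\widehat\phi\ne\phi^*$, then $\Delta_{\mathcal P}\le Q(\phi^*)-Q(\widehat\phi)\le2\max_{\mathcal P}|\widehat Q_n-Q|$. The indicator in $\varepsilon$ is therefore at most $2\max_{\mathcal P}|\widehat Q_n-Q|/\Delta_{\mathcal P}=O_{\mathbb P}(n_{\rm tr}^{-1/2})$.

For the other term, work at the deterministic value $\phi^*$ and omit it from the notation. Put

$$u=\widehat\theta-\theta^*,\qquad g=\nabla\widehat\ell(\theta^*),\qquad \widehat\Sigma=\frac1{n_{\rm tr}}\sum_i\sum_{t\in\mathcal J_i}D_{i,t}D_{i,t}^\top.$$

For $Z\in\{0,1\}$ and $|z|\le M_\theta M_D$, the function $z\mapsto\log(1+e^z)-Zz$ has first derivative in $[-1,1]$ and second derivative at least $c=\sigma'(M_\theta M_D)>0$. Taylor's theorem and the optimality of $\widehat\theta$ give

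$$g^\top u+\frac c2\,u^\top\widehat\Sigma u\le\widehat\ell(\widehat\theta)-\widehat\ell(\theta^*)\le\lambda_nL_\omega\|u\|.$$

Since $\|u\|\le2M_\theta$, it follows that, for every sample,

$$c_D\|u\|^2\le u^\top\widehat\Sigma u+\|\widehat\Sigma-\Sigma\|\,\|u\|^2\le\Big\{\frac2c\big(\|g\|+\lambda_nL_\omega\big)+2M_\theta\|\widehat\Sigma-\Sigma\|\Big\}\|u\|. \tag{3}$$

Now $g$ and $\widehat\Sigma$ are averages of $n_{\rm tr}$ i.i.d. terms of norm at most $NM_D$ and $NM_D^2$, respectively. We have $\mathbb E\widehat\Sigma=\Sigma$. Also $\mathbb Eg=0$, because $\theta^*$ is an interior minimizer and the bounded gradient permits differentiation under the expectation. Adding variances and applying Cauchy–Schwarz yields

$$\mathbb E\|g\|\le\frac{NM_D}{\sqrt{n_{\rm tr}}},\qquad \mathbb E\|\widehat\Sigma-\Sigma\|\le\frac{NM_D^2}{\sqrt{n_{\rm tr}}}.$$

By (3), $c_D\|u\|$ is at most the expression in braces. Thus $\mathbb E\|u\|=O(n_{\rm tr}^{-1/2})$, and Markov's inequality finishes the proof. □

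**Remark 2 (Reasoning chains).** In the chain-of-thought setting, the sampling unit is a problem and $\mathcal J_i$ is its set of at-risk chain–step pairs. Lemma 1 assumes no independence within a unit, so it applies unchanged. The source paper calibrates in this setting with the maximum of the chain-level missed-warning losses. That maximum is again binary and nondecreasing in $\eta$, and it obeys the shift in (2) because each chain does. The proof of Theorem A.1 therefore applies with $R_S$ read as the problem-level risk throughout.
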